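\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\VMT}{\mathrm{VMT}}
\newcommand{\Pm}{P_{\rm mon}}
\newcommand{\Pot}{P_{\rm OT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}

\title{Limits of Dimension Reduction in Martingale Optimal Transport:\\ Gaussian and Black--Scholes Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
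\maketitle

\begin{abstract}
Hiew, Lim, Pass and Souza showed that, for two assets and supermodular payoffs, vectorial martingale optimal transport has a solution with comonotone first-period prices. They gave a discrete counterexample for three assets and left open which conditions on the marginals restore the result. We settle this for two periods and $d\ge3$ assets when the marginals are all lognormal, or all belong to one location--scale family with a positive log-concave density, such as the Gaussian family. The reduction holds for every supermodular payoff if and only if the ratio of the volatilities at the two maturities is the same for all assets. In that case the martingale constraint has no effect on the upper price bound. Necessity follows from a nonparametric criterion on the tails of the marginals. We also show that with lognormal marginals the reduction can fail for the variance of a basket, a payoff for which it is known to hold with Gaussian marginals. For suitable volatilities, every extremal model gives two of the assets a first-period correlation arbitrarily close to any prescribed number in $[-1,1]$.
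\end{abstract}

\section{Introduction}

Write $[d]=\{1,\dots,d\}$ and $r^\pm=\max(\pm r,0)$. All measures below have finite first moments. We consider $d$ assets, with price vectors $X$ and $Y$ at two future dates. Given vectors $\vec\mu=(\mu_1,\dots,\mu_d)$ and $\vec\nu=(\nu_1,\dots,\nu_d)$ of probability measures on $\R$, the set of \emph{vectorial martingale transports}, or \emph{models}, is
\[
\VMT(\vec\mu,\vec\nu)=\bigl\{\pi=\Law(X,Y)\ \big|\ \E_\pi[Y|X]=X,\ X_i\sim\mu_i,\ Y_i\sim\nu_i\text{ for } i\in[d]\bigr\}.
\]
We write $\pi^1=\Law(X)$. Two measures are in \emph{convex order}, $\gamma\preceq_c\eta$, if $\int f\,d\gamma\le\int f\,d\eta$ for all convex $f$. By Strassen's theorem \cite{Str}, this holds exactly when they have a martingale coupling. We always assume $\mu_i\preceq_c\nu_i$. Then $\VMT(\vec\mu,\vec\nu)$ is nonempty and weakly compact.

A \emph{cost} is a continuous function $c(x,y)$ such that $|c|\le\sum_i(v_i(x_i)+v_i'(y_i))$ for some continuous $v_i\in L^1(\mu_i)$ and $v_i'\in L^1(\nu_i)$. The vectorial martingale optimal transport problem is
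\begin{equation}\label{VMOT}
P(c)=\max\bigl\{\E_\pi[c(X,Y)]\ \big|\ \pi\in\VMT(\vec\mu,\vec\nu)\bigr\},
\end{equation}
and a maximizer is called a VMOT. Vanilla option prices determine the marginals \cite{BL}, so $P(c)$ is the largest price of the payoff $c$ that is consistent with these options. The problem was introduced by Lim \cite{Lim}. Its duality theory and numerics are developed further in \cite{EGLO,CLS}.

Let $\chi_{\vec\mu}$ be the \emph{monotone coupling} of $\vec\mu$, that is, the law of $(F_{\mu_i}^{-1}(U))_{i\in[d]}$ with $U$ uniform on $(0,1)$. Requiring a single factor to drive the first period gives the smaller problem
\begin{equation}\label{reduced}
\Pm(c)=\max\bigl\{\E_\pi[c(X,Y)]\ \big|\ \pi\in\VMT(\vec\mu,\vec\nu),\ \pi^1=\chi_{\vec\mu}\bigr\}.
\end{equation}
Eckstein, Guo, Lim and Ob{\l}\'oj \cite{EGLO} proved that $\Pm(c)=P(c)$ in every dimension when $c$ is the variance of a basket with positive weights and the marginals satisfy a ``linear increment'' condition, which holds for Gaussian marginals. Hiew, Lim, Pass and Souza \cite{HLPS} proved the same equality for $d=2$, all irreducible marginals, any number of periods, and all costs that are sums of supermodular one-period payoffs. They used it to accelerate the Sinkhorn algorithm. They formulated the extension to $d\ge3$ as a conjecture and disproved it with marginals having two or three atoms. They also noted that they knew no general condition on the marginals, beyond that of \cite{EGLO}, under which the conjecture holds \cite[Section 2.3]{HLPS}.

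These results leave open the possibility that the failure is confined to special discrete examples, and that the reduction is valid for the marginals of the standard market models. We show that it is not. For $d\ge3$ and lognormal marginals, or marginals in a location--scale family with a positive log-concave density, the reduction holds for all supermodular costs only when $\chi_{\vec\mu}\preceq_c\chi_{\vec\nu}$, where it is trivial. In particular, the theorem of \cite{EGLO} does not extend from the variance to general supermodular payoffs, even for Gaussian marginals. We then show that it does not extend from Gaussian to lognormal marginals either, even for the variance.

Section \ref{sec:main} states the results and explains the two mechanisms behind them. Section \ref{sec:proof} proves the classification. Section \ref{sec:examples} treats the basket variance and gives an elementary Gaussian example in which \eqref{reduced} recovers an arbitrarily small fraction of the price. Two auxiliary propositions are proved in the Appendix.

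\section{Main Theorem and Related Results}\label{sec:main}

We begin with the classes of costs and marginals.

\begin{definition}
A function $f$ on $\R^d$ is \emph{supermodular} if $f(x\vee x')+f(x\wedge x')\ge f(x)+f(x')$ for all $x,x'$, and \emph{strictly} so if the inequality is strict whenever $x,x'$ are not ordered. It is \emph{submodular} if $-f$ is supermodular. A \emph{supermodular cost} is a sum $c(x,y)=c_1(x)+c_2(y)$ of two costs $c_1,c_2$, each supermodular on $\R^d$.
\end{definition}

Among all couplings of given marginals, the monotone coupling maximizes the integral of a supermodular cost, and it is the only maximizer if the cost is strictly supermodular \cite{Lor,Tch,Car}. Hence, for a supermodular cost,
\begin{equation}\label{chain}
\Pm(c)\le P(c)\le\Pot(c):=\int c_1\,d\chi_{\vec\mu}+\int c_2\,d\chi_{\vec\nu}.
\end{equation}

\begin{definition}\label{def:families}
Let $0<a_i<b_i$ for $i\in[d]$.
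\begin{enumerate}[label=\roman*)]
\item The marginals are of \emph{location--scale type} if $\mu_i=\Law(s_i+a_iG)$ and $\nu_i=\Law(s_i+b_iG)$, where $s_i\in\R$ and $G$ is a centered random variable with a positive log-concave density on $\R$. This includes Gaussian, logistic and Laplace marginals.
\item They are of \emph{Black--Scholes type} if $\mu_i=\Law(s_ie^{a_iG-a_i^2/2})$ and $\nu_i=\Law(s_ie^{b_iG-b_i^2/2})$, where $s_i>0$ and $G$ is standard normal.
\end{enumerate}
\end{definition}

\subsection{Main Theorem}

\begin{theorem}\label{main}
Let $d\ge3$, and let the marginals be of location--scale type or of Black--Scholes type. The following are equivalent.
\begin{enumerate}[label=\roman*)]
\item For every supermodular cost, some VMOT $\pi$ has $\pi^1=\chi_{\vec\mu}$.
\item The same holds for every cost $f(y_i,y_j)+g(y_j,y_k)$, where $i,j,k$ are distinct and $f,g$ are continuous supermodular functions of linear growth.
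\item $\chi_{\vec\mu}\preceq_c\chi_{\vec\nu}$.
\item $a_1/b_1=a_2/b_2=\dots=a_d/b_d$.
\end{enumerate}
If they hold, then $P(c)=\Pot(c)$ for every supermodular cost, and every VMOT has $\pi^1=\chi_{\vec\mu}$ when $c_1$ is strictly supermodular.
\end{theorem}

\begin{remark}
In financial terms, iv) says that the assets have proportional term structures of implied volatility. After any departure from proportionality, however small, there is a portfolio of two options whose upper price bound is underestimated by \eqref{reduced}. Each of the two options is written on two assets and, taken alone, is covered by the theorem of \cite{HLPS}.
\end{remark}

\subsection{A Criterion on the Tails}

The implication from ii) to iv) comes from a result that needs no parametric family.

\begin{definition}\label{def:tails}
A pair $\mu_i\preceq_c\nu_i$ is \emph{regular} if there is an open interval $I_i$ such that
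\begin{enumerate}[label=\roman*)]
\item both measures are concentrated on $I_i$ and have positive continuous densities there;
\item the density of $\nu_i$ is strictly larger than that of $\mu_i$ on $I_i$ outside a compact subset of $I_i$;
\item $\int|y-k|\,d(\nu_i-\mu_i)(y)>0$ for all $k\in I_i$, that is, the pair is irreducible \cite{BJ,BNT}.
\end{enumerate}
For a regular pair, $q_i=F_{\mu_i}^{-1}$ is $C^1$ with $q_i'>0$. For small $m>0$, let $e_i^-(m)$ be the smallest and $e_i^+(m)$ the largest point satisfying, respectively,
\[
(\nu_i-\mu_i)\bigl((-\infty,e_i^-(m))\bigr)=m,\qquad(\nu_i-\mu_i)\bigl((e_i^+(m),\infty)\bigr)=m .
\]
These are continuous strictly monotone functions of $m$, and they tend to the ends of $I_i$ as $m\to0$.

Two regular assets, say $1$ and $2$, \emph{separate in the tails} if there is $m_0>0$ such that, for every compact $Q\subset I_1\times I_2$, the curve $\{(q_1(u),q_2(u)):0<u<1\}$ is not contained in the closed convex hull of
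\begin{equation}\label{hull}
Q\cup\{(e_1^-(m),e_2^-(m)):0<m\le m_0\}\cup\{(e_1^+(m),e_2^+(m)):0<m\le m_0\}.
\end{equation}
The same then holds for every smaller $m_0$.
\end{definition}

\begin{theorem}\label{criterion}
Let $d\ge3$. Suppose that the pairs $(\mu_i,\nu_i)$, $i\in[3]$, are regular and that assets $1$ and $2$ separate in the tails. Then, possibly after exchanging the labels $1$ and $2$, there are continuous supermodular functions $c_{12},c_{23}$ of linear growth such that
\[
\Pm(c)<P(c)\qquad\text{for}\qquad c(x,y)=c_{12}(y_1,y_2)+c_{23}(y_2,y_3).
\]
\end{theorem}

No relation between the third asset and the first two is assumed.

\subsection{The Variance of a Basket}

The payoff in Theorem \ref{criterion} is built from the marginals. Our next result concerns the fixed payoff
\begin{equation}\label{cov}
c(x,y)=c(y)=\sum_{i<j}w_{ij}\,y_iy_j,\qquad w_{ij}>0 .
\end{equation}
For $w_{ij}=w_iw_j$, maximizing its expectation is the same as maximizing the variance of $\sum_iw_iY_i$. With Gaussian marginals, all first-period correlations of a VMOT equal $1$ \cite{EGLO}.

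\begin{theorem}\label{variance}
Fix $d\ge3$, $b>0$, real numbers $t_1<\dots<t_d$, and a cost \eqref{cov}. For small $\eps>0$, take Black--Scholes marginals with
\[
s_i=1,\qquad a_i=\eps^3\sqrt{1+t_i^2},\qquad b_i=b+\eps^2t_i .
\]
\begin{enumerate}[label=\roman*)]
\item For any choice of VMOTs $\pi_\eps$ and all $i,j\in[d]$,
\[
\lim_{\eps\to0}\Corr_{\pi_\eps}(X_i,X_j)=\frac{1+t_it_j}{\sqrt{(1+t_i^2)(1+t_j^2)}} .
\]
\item There is $C>0$ such that, for all small $\eps$,
\[
\Pot(c)-P(c)\le Ce^{-1/(8\eps)}\qquad\text{and}\qquad\Pot(c)-\Pm(c)\ge\eps^6/C .
\]
\end{enumerate}
\end{theorem}

The limiting correlation matrix has rank two. For $(t_1,t_2,t_3)=(-t,0,t)$, the limit of $\Corr(X_1,X_3)$ is $(1-t^2)/(1+t^2)$, which takes every value in $(-1,1)$. By part ii), almost all of the improvement on the classical bound $\Pot$ that \eqref{reduced} would report for these marginals is spurious.

\begin{remark}
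The counterexamples survive when $c_1$ is required to be strictly supermodular. In Theorem \ref{criterion}, add at each date a small multiple of the bounded function $\sum_{i<j}\arctan x_i\arctan x_j$. In Theorem \ref{variance}, the expectation of $c(X)$ varies by $O(\eps^6)$ over all models. So for a small fixed $\lambda>0$ and all small $\eps$, no VMOT for $\lambda c(x)+c(y)$ has a monotone first marginal.

They also survive when further dates are added, with arbitrary marginals increasing in convex order and no payoff. Indeed, every two-period model can be continued by independent one-dimensional martingale kernels.
\end{remark}

\begin{remark}
The equivalence in Theorem \ref{main} is claimed only for two periods. We do not know whether its conditions i) and iii) are equivalent for all regular marginals. Theorem \ref{criterion} says nothing when $\chi_{\vec\mu}\preceq_c\chi_{\vec\nu}$ fails but no two assets separate in the tails, and it gives no useful lower bound on the size of the gap.
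\end{remark}

\subsection{Motivation and Heuristic}

If a convex function has the same expectation at both dates, then the martingale moves only within sets on which that function is affine. This familiar fact is related to the convex pavings of \cite{GKL}, and it appears for quadratic costs in \cite{Lim,EGLO}. In Theorem \ref{criterion} we apply it to a convex function of a spread between assets $1$ and $2$. Separation in the tails lets us confine a band of first-period states to parallel lines. A second term in the payoff then selects two points on each line, and so dictates the transition kernel of asset $2$. We choose a kernel that is not stochastically increasing in the first-period price, as happens for the left-curtain coupling of \cite{BJ}. Asset $3$ is rewarded for following the \emph{terminal} price of asset $2$, and it therefore prefers to reverse the order of some first-period states. To fit the marginals exactly, we leave the remaining tail states at rest. Leaving mass at rest and transporting only the excess is a device familiar from \cite{HK}.

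Theorem \ref{variance} has a different cause. Under $\chi_{\vec\nu}$ we have $Y_i=L(b_i)$ for the smooth random function $L(r)=e^{rZ-r^2/2}$. So $Y_i$ is affine in $t_i$ up to an error $O(\eps^4)$, and its conditional expectation $X_i$ must be too. The standard deviation of $X_i$ is about $\eps^3\sqrt{1+t_i^2}$. This is incompatible with one factor, but it is achieved by $X_i\approx1+\eps^3(G+t_iG')$ with independent normals $G,G'$. The last observation is an instance of the joint mixability of normal laws \cite{WW}.

\section{A Reference Model and Proof of the Main Theorem}\label{sec:proof}

\subsection{A Reference Model}

The following proposition describes one asset at a time. States outside a compact range of quantiles do not move. Every state inside that range sends the same small amount of mass to the tails of $\nu_i-\mu_i$.

\begin{proposition}\label{base}
Let $(\mu_i,\nu_i)$, $i\in[3]$, be regular. There is a compact interval $J\subset(0,1)$, of length $|J|>0$, such that the following holds for all small $m_0>0$. Put
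\[
Q_i=[e_i^-(m_0),e_i^+(m_0)],\qquad p=m_0/|J|<\tfrac12,
\]
and let $\lambda_i^-,\lambda_i^+$ be the restrictions of $\nu_i-\mu_i$ to the parts of $I_i$ to the left and to the right of $Q_i$. Then $q_i(J)\subset Q_i$, and $\lambda_i^\pm$ have mass $m_0$ and positive continuous densities on those parts. Moreover, there are probability kernels $\kappa_i(u)$, $u\in J$, concentrated on $Q_i$, such that
\[
K_i(u)=(1-2p)\,\kappa_i(u)+p\,\frac{\lambda_i^-}{m_0}+p\,\frac{\lambda_i^+}{m_0}
\]
has mean $q_i(u)$ for a.e.\ $u\in J$, and
\begin{equation}\label{balance}
\int_JK_i(u)\,du+\mu_i|_{I_i\setminus q_i(J)}=\nu_i .
\end{equation}
\end{proposition}

The proof is in Appendix \ref{appA}.

\subsection{Proof of the Criterion}

\begin{proof}[Proof of Theorem \ref{criterion}]
We may assume $d=3$. Indeed, a three-asset model extends to $d$ assets by adding independent ones, and a model with a monotone first marginal keeps this property when assets are removed. Write $q=(q_1,q_2,q_3)$. Fix $J$ and $m_0$ as in Proposition \ref{base}, with $m_0$ small enough for Definition \ref{def:tails}.

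\medskip\noindent\emph{Step 1. A separating line.}
Choose a compact interval $J'$ with $J\subset J'\subset(0,1)$ and $Q_i\subset q_i(J')$ for $i\in[3]$. Let $\mathcal C$ be the closed convex hull of \eqref{hull} for $Q=q_1(J')\times q_2(J')$. Some point of the curve $(q_1,q_2)$ lies outside $\mathcal C$. So there is a linear function $\ell(y)=\ell_1y_1+\ell_2y_2$, with $|\ell_1|+|\ell_2|=1$, whose value at that point exceeds $k:=\sup_{\mathcal C}\ell$. The set $\mathcal C$ contains a point that is larger than that point in both coordinates, and one that is smaller in both. Hence $\ell_1\ell_2<0$. Put $v=-\ell_2/\ell_1>0$, so that $\ell(v,1)=0$.

The $C^1$ function $\ell\circ q$ is at most $k$ on $J'$ and exceeds $k$ somewhere. So there is $u_0\notin J'$ with
\[
\ell(q(u_0))>k,\qquad(\ell\circ q)'(u_0)\ne0 .
\]
Changing the sign of all prices preserves the hypotheses and the conclusion, so we may assume $u_0>\max J'$. Choose a compact interval $V\subset(\max J',1)$, with $u_0$ in its interior, on which $\ell\circ q$ is strictly monotone and larger than $k$. Fix $k'$ with $k<k'<\min_V\ell\circ q$.

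Let $z=q(u_0)$. Then $z_i=e_i^+(m_i)$ for some $m_i\in(0,m_0)$, and $m_1\ne m_2$ because $(z_1,z_2)\notin\mathcal C$. After exchanging the labels $1$ and $2$ if necessary, and redefining $v$ accordingly, we have $m_2\ne m_3$. Let $\sigma=1$ if $m_2<m_3$, and $\sigma=-1$ otherwise.

Fix $\delta\in(0,\frac13)$ so small that the intervals $O_i=[z_i-(2+v)\delta,\,z_i+(2+v)\delta]$ satisfy
\begin{equation}\label{windows}
O_i\subset q_i(\operatorname{int}V),\qquad|O_i|<k'-k,\qquad(e_2^+)^{-1}(O_2)\cap(e_3^+)^{-1}(O_3)=\emptyset .
\end{equation}

\medskip\noindent\emph{Step 2. A model $\pi^*$ with a non-monotone first marginal.}
Let $\omega>0$ be a small parameter. All objects chosen so far are independent of it. Put $H=[u_0-\omega,u_0+\omega]$ and
\[
R(u)=\tfrac12\Bigl(1-\frac{|u-u_0|}{\omega}\Bigr)^+,\qquad\alpha(u)=\delta+\sigma(q_2(u)-z_2),\qquad\beta(u)=\delta-\sigma(q_3(u)-z_3).
\]
For small $\omega$ we have $H\subset V$ and $|q_i-z_i|\le\delta/2$ on $H$. Thus $\alpha,\beta\in[\delta/2,3\delta/2]$ on $H$. Let $\tau$ be the measure-preserving map of $(0,1)$ that reverses one half of $H$:
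\[
\tau(u_0-\sigma\omega s)=u_0-\sigma\omega(1-s)\quad\text{for }0<s<1,\qquad\tau(u)=u\quad\text{elsewhere}.
\]
Take $U$ uniform on $(0,1)$ and an independent symmetric sign $S$. Set $X=(q_1(U),q_2(U),q_3(\tau U))$, and
\begin{equation}\label{gadget}
Y=X+\sigma S\,R(U)\,\bigl(v\alpha(U),\ \alpha(U),\ \beta(\tau U)\bigr)\qquad\text{on }\{U\notin J\}.
\end{equation}
On this event $\ell(Y)=\ell(X)$, and $Y=X$ unless $U\in H$.

Let $\theta_i=\mathbb P(U\in H,\ Y_i\in\cdot\,)$. Both $\theta_i$ and $\mu_i|_{q_i(H)}$ are concentrated on $O_i$, and they have the same mass and first moment. On each open half of $H$ and for each value of $S$, the price $Y_i$ is a $C^1$ function of $U$. Since $|R'|=1/(2\omega)$, its derivative has absolute value at least $\min(v,1)\delta/(4\omega)-O(1)$. So $\theta_i$ has a density bounded by $O(\omega)$. The density of $\lambda_i^+$ has a positive minimum on $O_i$. Hence, for small $\omega$,
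\[
\hat\lambda_i=\lambda_i^++\mu_i|_{q_i(H)}-\theta_i
\]
is a nonnegative measure. It agrees with $\lambda_i^+$ outside $O_i$ and has the same mass and first moment.

Given $U=u\in J$, draw $Y$ from
\begin{itemize}
\item $\kappa_1(u)\otimes\kappa_2(u)\otimes\kappa_3(u)$ with probability $1-2p$;
\item the monotone coupling of $(\lambda_i^-/m_0)_{i\in[3]}$ with probability $p$;
\item the monotone coupling of $(\hat\lambda_i/m_0)_{i\in[3]}$ with probability $p$.
\end{itemize}
Then $\E[Y|U]=X$ by Proposition \ref{base} and \eqref{gadget}. Also $Y_i\sim\nu_i$, by \eqref{balance} and the definition of $\hat\lambda_i$. So $\pi^*=\Law(X,Y)$ is a model.

We record two properties of $\pi^*$. Almost surely,
\begin{align}
\ell(Y)&\le k'&&\text{on }\{U\in J\},\label{propA}\\
\sigma(Y_2-z_2)\le-\delta\ \text{ or }\ \sigma(Y_3-z_3)&\ge\delta&&\text{on }\{U\notin V\}.\label{propB}
\end{align}
Note that the alternative in \eqref{propB} holds whenever $Y_2,Y_3$ are both to the left, or both to the right, of their intervals $O_2,O_3$. This covers $U\notin J\cup V$, where $Y=q(U)$. It also covers the first two cases for $U\in J$. In those two cases $(Y_1,Y_2)\in\mathcal C$, which gives \eqref{propA}.

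In the third case there is a common $m\in(0,m_0)$ such that, for each $i$, either $Y_i=e_i^+(m)$ or both $Y_i$ and $e_i^+(m)$ lie in $O_i$. So \eqref{propA} follows from $|O_i|<k'-k$. Suppose $\sigma=1$. Then the interval $(e_2^+)^{-1}(O_2)$ lies strictly to the left of $(e_3^+)^{-1}(O_3)$. Since the functions $e_i^+$ are decreasing, either $Y_2<\min O_2$ or $Y_3>\max O_3$. If $\sigma=-1$, the same argument gives $Y_3<\min O_3$ or $Y_2>\max O_2$. This proves \eqref{propB}.

\medskip\noindent\emph{Step 3. Two payoffs that fix the kernel of asset $2$.}
Let $\cK$ be the compact set of models with $\pi^1=\chi_{\vec\mu}$. Under such a model $X=q(U)$, where $U$ is uniform and is a function of $X$. We will define continuous functions $\Phi_1,\Phi_2,\Phi_3$ of linear growth and study the continuous functionals
\[
\varphi_j(\pi)=\E_\pi[\Phi_j(Y)]-\E_{\pi^*}[\Phi_j(Y)],\qquad\pi\in\cK .
\]
Observe that $(X_1,X_2)$ has the same law under $\pi^*$ as under every $\pi\in\cK$.

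Let $\Phi_1=g\circ\ell$, where $g\in C^2(\R)$ is Lipschitz, $g=0$ on $(-\infty,k']$, and $g''>0$ on $(k',\infty)$. Under $\pi^*$ we have $\Phi_1(Y)=\Phi_1(X)$, by \eqref{gadget} and \eqref{propA}. Jensen's inequality gives $\varphi_1\ge0$ on $\cK$, and
\begin{equation}\label{level1}
\varphi_1(\pi)=0\quad\Longrightarrow\quad\ell(Y)=\ell(X)\quad\pi\text{-a.s.\ on }\{\ell(X)>k'\}.
\end{equation}

Next put $D=\alpha R\ge0$. If $\ell(y)=\ell(q(u))$ for some $u\in V$, which is then unique, define
\begin{align*}
\Phi_2(y)&=\operatorname{dist}(u,\partial V)\,\bigl|\,|y_2-q_2(u)|-D(u)\bigr|,\\
\Psi(y)&=\operatorname{dist}(u,\partial V)\,\bigl(|y_2-q_2(u)|-D(u)\bigr)^+ .
\end{align*}
Set both functions equal to $0$ elsewhere. They are continuous functions of $(y_1,y_2)$, they vanish on $\{\ell\le\min_V\ell\circ q\}$, and $0\le\Psi\le\Phi_2$. The function $\Psi$ is convex on each level set of $\ell$. Therefore \eqref{level1} gives
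\begin{equation}\label{jensen2}
\E_\pi[\Phi_2(Y)|X]\ge\Psi(X)\qquad\text{if }\varphi_1(\pi)=0 .
\end{equation}

Under $\pi^*$ we have $\Phi_2(Y)=\Psi(X)$. Indeed, both sides vanish when $U\in J\cup V$. Otherwise $Y=X$ and $X_2\notin O_2$. Since $q_2(u)\pm D(u)\in O_2$ whenever $D(u)>0$, we then have $|X_2-q_2(u)|\ge D(u)$ for all $u\in V$, and so $\Phi_2(X)=\Psi(X)$.

It follows that $\varphi_2\ge0$ on $\{\varphi_1=0\}$. If $\varphi_1(\pi)=\varphi_2(\pi)=0$, then \eqref{jensen2} is an equality a.s. Its right side vanishes on $\{U\in V\}$. Together with \eqref{level1}, this yields
\begin{equation}\label{level2}
\varphi_1(\pi)=\varphi_2(\pi)=0\quad\Longrightarrow\quad|Y_2-q_2(U)|=D(U)\quad\pi\text{-a.s.\ on }\{U\in V\}.
\end{equation}

\medskip\noindent\emph{Step 4. A payoff that rewards the reversal.}
Let $A(r)=\min(r^+,1)$. Let $B$ be the convex function equal to $(r^+)^2$ for $r\le1$ and to $2r-1$ for $r\ge1$. Define
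\[
\Phi_3(y)=A\bigl(\delta+\sigma(y_2-z_2)\bigr)\,B\bigl(\delta-\sigma(y_3-z_3)\bigr)\ge0 .
\]
One factor is nondecreasing and the other is nonincreasing, so $\Phi_3$ is submodular. Suppose $\pi\in\cK$ satisfies $\varphi_1(\pi)=\varphi_2(\pi)=0$. We compare $\E[\Phi_3(Y)|U=u]$ under $\pi$ and under $\pi^*$, for a.e.\ $u$.

For $u\notin V$, it is $0$ under $\pi^*$ by \eqref{propB}, and it is nonnegative under $\pi$.

For $u\in V\setminus H$, it equals $\Phi_3(q(u))$ under $\pi^*$. Under $\pi$ we have $Y_2=q_2(u)$ by \eqref{level2}, so it is at least $\Phi_3(q(u))$ by the convexity of $B$.

Now let $u\in\operatorname{int}H$, and write $\alpha,\beta,R$ for the values at $u$. Under $\pi^*$, the arguments of $A$ and $B$ are $\alpha(1+SR)$ and $\beta(\tau u)(1-SR)$. Both lie in $(0,1)$. Hence
\[
\E_{\pi^*}[\Phi_3(Y)|U=u]=\alpha\,(1-R^2)\,\beta(\tau u)^2 .
\]
Under $\pi$, \eqref{level2} and the martingale property show that the argument of $A$ is $\alpha(1+S'R)$ for a conditionally symmetric sign $S'$. The argument $\zeta=\delta-\sigma(Y_3-z_3)$ of $B$ has conditional mean $\beta$. We use the tangent line inequality $B(\zeta)\ge2r\zeta-r^2$ at $r=\beta(1-S'R)\in(0,1)$. It gives
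\[
\Phi_3(Y)\ge\alpha(1-R^2)\bigl(2\beta\zeta-\beta^2(1-S'R)\bigr),\qquad\text{so}\qquad\E_\pi[\Phi_3(Y)|U=u]\ge\alpha\,(1-R^2)\,\beta^2 .
\]

Combining the three cases,
\[
\varphi_3(\pi)\ge\int_H\alpha(u)\,(1-R(u)^2)\,\bigl(\beta(u)^2-\beta(\tau u)^2\bigr)\,du .
\]
Only the points $u=u_0-\sigma\omega s$ with $0<s<1$ contribute. At these points $R=(1-s)/2$, and
\[
\alpha=\delta+O(\omega),\qquad\beta=\delta+q_3'(u_0)\,\omega s+o(\omega),
\]
uniformly in $s$. The integral therefore equals
\[
2\delta^2q_3'(u_0)\,\omega^2\int_0^1\Bigl(1-\frac{(1-s)^2}{4}\Bigr)(2s-1)\,ds+o(\omega^2)=\frac{\delta^2q_3'(u_0)}{12}\,\omega^2+o(\omega^2).
\]
We now fix $\omega$ so small that this is positive. Then $\varphi_3>0$ on $\{\varphi_1=\varphi_2=0\}$.

\medskip\noindent\emph{Step 5. A single supermodular cost.}
Suppose that $\varphi\ge0$ and $\psi$ are continuous on a compact space and that $\psi>0$ on $\{\varphi=0\}$. Then $M\varphi+\psi>0$ everywhere for all large $M$, since $\varphi$ is bounded away from $0$ on $\{\psi\le0\}$. Applying this on $\{\varphi_1=0\}$, we find $M_2>0$ such that $M_2\varphi_2+\varphi_3$ is bounded below there by a positive constant.

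The function $\Phi_2$ is continuous and of linear growth, and the marginals of $Y$ are fixed. By a cutoff and a mollification, we can thus find a smooth function $\tilde\Phi_2(y_1,y_2)$, with compact support in $\{\ell>k'\}\subset\R^2$, for which $\E_\pi|\tilde\Phi_2(Y)-\Phi_2(Y)|$ is as small as we like, uniformly over all models. We choose it so that the corresponding functional satisfies $M_2\tilde\varphi_2+\varphi_3>0$ on $\{\varphi_1=0\}$. A second application of the same observation gives
\begin{equation}\label{final}
M_1\varphi_1+M_2\tilde\varphi_2+\varphi_3>0\quad\text{on }\cK
\end{equation}
for all large $M_1$. We have $\partial_1\partial_2\Phi_1=\ell_1\ell_2\,g''\circ\ell\le0$, and this is bounded away from $0$ on the support of $\tilde\Phi_2$. So, for large $M_1$, both
\[
c_{12}=-M_1\Phi_1-M_2\tilde\Phi_2\qquad\text{and}\qquad c_{23}=-\Phi_3
\]
are supermodular. By \eqref{final} and the compactness of $\cK$, their sum $c$ satisfies $\Pm(c)<\E_{\pi^*}[c]\le P(c)$.
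\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\rho_i=a_i/b_i\in(0,1)$. We first check that each pair $(\mu_i,\nu_i)$ is in convex order and irreducible. In the location--scale case, the function $a\mapsto\E|aG-k|$ has derivative $2\E[G;\,G>k/a]>0$ for every $k$. In the Black--Scholes case, the price of a call with a positive strike is strictly increasing in the volatility.

\emph{iv) implies iii).} Let $\rho_i=\rho$ for all $i$. In the location--scale case, take a martingale $(G_0,G_1)$ with $G_0\sim\rho G$ and $G_1\sim G$, and put $X_i=s_i+b_iG_0$ and $Y_i=s_i+b_iG_1$. In the Black--Scholes case, observe the martingales $s_i\exp(b_iW_t-b_i^2t/2)$, driven by one Brownian motion $W$, at the times $\rho^2$ and $1$. In both cases we obtain a martingale coupling of $\chi_{\vec\mu}$ and $\chi_{\vec\nu}$.

\emph{iii) implies i) and the last assertion.} A martingale coupling of $\chi_{\vec\mu}$ and $\chi_{\vec\nu}$ attains $\Pot(c)$, so equality holds throughout \eqref{chain}. The first marginal of any VMOT must then maximize the integral of $c_1$. It equals $\chi_{\vec\mu}$ if $c_1$ is strictly supermodular.

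\emph{i) implies ii).} This is immediate.

\emph{ii) implies iv).} Suppose that iv) fails. Label the assets so that $\rho_1\ne\rho_2$ and $b_1\le b_2$. We verify the hypotheses of Theorem \ref{criterion}. According to the type of the marginals, put
\[
h_i(y)=\frac{y-s_i}{b_i}\qquad\text{or}\qquad h_i(y)=\frac{\log(y/s_i)+b_i^2/2}{b_i}.
\]
The increasing map $h_i$ sends $\nu_i$ to $\Law(G)$ and $\mu_i$ to $\Law(\rho_iG+\gamma_i)$, for a constant $\gamma_i$.

Let $f$ be the density of $G$ and let $\bar F(r)=\mathbb P(G>r)$. By log-concavity there are $r_0$ and $\vartheta>0$ such that
\begin{equation}\label{decay}
f(r+t)\le e^{-\vartheta t}f(r),\qquad\bar F(r+t)\le e^{-\vartheta t}\bar F(r)\qquad(r\ge r_0,\ t\ge0).
\end{equation}
As $r\to\infty$ we have $(r-\gamma_i)/\rho_i-r\to\infty$. So the density ratio $f((r-\gamma_i)/\rho_i)/(\rho_if(r))$ tends to $0$. The same holds as $r\to-\infty$. Thus all the pairs are regular.

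It also follows that, for small $m$, the number $r_i=h_i(e_i^+(m))$ satisfies $m\le\bar F(r_i)\le2m$. By \eqref{decay}, $|r_1-r_2|\le(\log2)/\vartheta$. The left tail is handled in the same way. Hence, for a small $m_0$ and any compact $Q\subset I_1\times I_2$, the set \eqref{hull} is contained in
\[
\mathcal C_M=\{(y_1,y_2)\in I_1\times I_2:\ h_1(y_1)-h_2(y_2)\le M\}
\]
for some $M$. In the location--scale case $\mathcal C_M$ is a half-plane. In the Black--Scholes case it has the form $\{y_1>0,\ y_2\ge M'y_1^{b_2/b_1}\}$ with $M'>0$, which is convex because $b_2\ge b_1$. In both cases $\mathcal C_M$ is convex and relatively closed in $I_1\times I_2$. On the other hand,
\[
h_1(q_1(u))-h_2(q_2(u))=(\rho_1-\rho_2)F_G^{-1}(u)+\gamma_1-\gamma_2
\]
is unbounded above. So assets $1$ and $2$ separate in the tails, and Theorem \ref{criterion} shows that ii) fails.
\end{proof}

\section{Counterexamples with Explicit Payoffs}\label{sec:examples}

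\subsection{Black--Scholes Marginals and the Basket Variance}

We need an elementary sufficient condition for convex order in $\R^d$. It is proved in Appendix \ref{appB}. Here $\cW_p$ denotes the Wasserstein distance of order $p$.

\begin{proposition}\label{small}
Let $\eta$ be a probability measure on $\R^d$ with mean $m$ that is not concentrated on an affine hyperplane. For each $n$, let $\gamma_n$ and $\eta_n$ be probability measures with a common mean. Suppose that $\cW_1(\eta_n,\eta)\to0$, and that $\gamma_n$ is concentrated on $\{|x-m|\le r_n\}$, where $0<r_n\to0$. Then $\gamma_n\preceq_c\eta_n$ for all large $n$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{variance}]
Constants may depend on $b$, $(t_i)$ and $(w_{ij})$, but not on $\eps$ or on the model. For a model $\pi$, put $\Delta(\pi)=\Pot(c)-\E_\pi[c]\ge0$. Write $L(r,z)=e^{rz-r^2/2}$, so that $\chi_{\vec\nu}$ is the law of $(L(b_i,Z))_{i\in[d]}$ for a standard normal $Z$.

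\medskip\noindent\emph{Step 1. A two-factor model that nearly attains $\Pot(c)$.}
Let $G,G',Z$ be independent standard normals, and define
\[
\Gamma(r)=\exp\Bigl(\eps^3G+\eps(r-b)G'-\tfrac12\bigl(\eps^6+\eps^2(r-b)^2\bigr)\Bigr).
\]
Then $X_i=\Gamma(b_i)=\exp(\eps^3(G+t_iG')-a_i^2/2)$ has law $\mu_i$. With $Y_i^0=X_i\,L\bigl(\sqrt{b_i^2-a_i^2},Z\bigr)$, the law of $(X,Y^0)$ is a model. We will modify it on the event
\[
\Omega_\eps=\{|G|\le\eps^{-1/2},\ |G'|\le\eps^{-1/2}\},\qquad p_\eps:=\mathbb P(\Omega_\eps^c)\le4e^{-1/(2\eps)} .
\]

Let $\nu_i'=\Law(Y_i^0\,|\,\Omega_\eps)$. Replacing $Y_i^0$ on $\Omega_\eps^c$ by an independent sample from $\nu_i'$ couples $\nu_i$ with $\nu_i'$. Their fourth moments are bounded, so $\cW_2(\nu_i,\nu_i')=O(p_\eps^{1/4})$. Quantile couplings are optimal on the line, and therefore
\begin{equation}\label{close}
\cW_2(\chi_{\vec\nu},\chi_{\vec\nu'})=O(p_\eps^{1/4}).
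\end{equation}

We claim that $\Law(X\,|\,\Omega_\eps)\preceq_c\chi_{\vec\nu'}$ for small $\eps$. These measures have the same mean, because $Z$ is independent of $(G,G')$. Let $T_\eps$ be the linear isomorphism of $\R^d$ that sends a vector of values $(f(b_i))_{i\in[d]}$ to its Newton divided differences $(f[b_1,\dots,b_{k+1}])_{0\le k<d}$. Its norm is $O(\eps^{-2(d-1)})$. For smooth $f$, the component with index $k$ equals $f^{(k)}(r)/k!$ for some $r\in[b_1,b_d]$.

On $\Omega_\eps$, the function $\log\Gamma$ is a quadratic polynomial with coefficients $O(\eps^{1/2})$. Hence $T_\eps X\to m:=(1,0,\dots,0)$ uniformly on $\Omega_\eps$. By dominated convergence, $T_\eps(L(b_i,Z))_{i\in[d]}$ converges in $L^1$ to
\[
\bigl(\partial_r^kL(b,Z)/k!\bigr)_{0\le k<d}.
\]
Call the law of this vector $\eta$. Its mean is $m$, since $\E L(r,Z)=1$ for all $r$. Its component with index $k$ is $e^{bZ}$ times a polynomial of degree exactly $k$ in $Z$. So $\eta$ is not concentrated on an affine hyperplane. By \eqref{close} and the bound on $\|T_\eps\|$, the image of $\chi_{\vec\nu'}$ under $T_\eps$ also converges to $\eta$ in $\cW_1$. Proposition \ref{small} now applies to the images of our two measures. Convex order is invariant under linear isomorphisms, and the claim follows.

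Let $\pi'$ be a martingale coupling of $\Law(X\,|\,\Omega_\eps)$ and $\chi_{\vec\nu'}$. Then
\[
(1-p_\eps)\,\pi'+p_\eps\Law\bigl((X,Y^0)\,|\,\Omega_\eps^c\bigr)
\]
is a model. Since $c\ge0$ on the positive orthant, its value is at least $(1-p_\eps)\int c\,d\chi_{\vec\nu'}$. By \eqref{close}, this is $\Pot(c)-O(p_\eps^{1/4})$. This proves the first inequality in ii).

\medskip\noindent\emph{Step 2. Nearly optimal models satisfy linear relations.}
Let $\pi$ be any model, and write $Y_i=L(b_i,Z_i)$, where each $Z_i$ is standard normal. Fix $i\ne j$, and put $\bar b=b_i+b_j$ and $\lambda=b_i/\bar b$. A lower bound on the second derivative of $s\mapsto e^{\bar bs}$ gives
\[
\lambda e^{\bar bs}+(1-\lambda)e^{\bar bs'}-e^{b_is+b_js'}\ge\tfrac12\,b_ib_j\,e^{\bar b\min(s,s')}(s-s')^2 .
\]
Take $s=Z_i$ and $s'=Z_j$. The expectation of the left side is then
\[
e^{(b_i^2+b_j^2)/2}\Bigl(\int y_iy_j\,d\chi_{\vec\nu}-\E_\pi[Y_iY_j]\Bigr).
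\]
The differences in parentheses are thus nonnegative, and their sum with the weights $w_{ij}$ is $\Delta(\pi)$. Hence
\[
\E_\pi\bigl[e^{\bar b\min(Z_i,Z_j)}(Z_i-Z_j)^2\bigr]\le C\Delta(\pi).
\]
We also have $|L(b_j,Z_j)-L(b_j,Z_1)|\le b_je^{b_j\max(Z_1,Z_j)}|Z_j-Z_1|$. By the Cauchy--Schwarz inequality and the finiteness of normal exponential moments,
\begin{equation}\label{nearly}
\E_\pi|Y_j-L(b_j,Z_1)|\le C\Delta(\pi)^{1/2}\qquad(j\in[d]).
\end{equation}

Let $\mathcal N=\{n\in\R^d:\sum_in_i=\sum_in_it_i=0\}$, and let $n\in\mathcal N$ be a unit vector. Taylor's formula at $r=b$ gives $\E|\sum_in_iL(b_i,Z_1)|=O(\eps^4)$. Put $\xi_i=(X_i-1)/\eps^3$. Then $\eps^3\,n\cdot\xi=n\cdot X=\E_\pi[n\cdot Y|X]$, so \eqref{nearly} yields
\begin{equation}\label{relation}
\E_\pi|n\cdot\xi|\le C\bigl(\eps^{-3}\Delta(\pi)^{1/2}+\eps\bigr).
\end{equation}

\medskip\noindent\emph{Step 3. Conclusion.}
Let $\pi_\eps$ be VMOTs. By Step 1 and \eqref{relation}, $n\cdot\xi\to0$ in $L^1$ for every $n\in\mathcal N$. The variables $\xi_i$ are centered and bounded in $L^4$, so the convergence also holds in $L^2$. Any limit point $\Sigma$ of the covariance matrices of $\xi$ therefore vanishes on $\mathcal N$. Being symmetric, it has the form
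\[
\Sigma_{ij}=A_0+A_1(t_i+t_j)+A_2t_it_j .
\]
The marginals give $\Sigma_{ii}=1+t_i^2$. There are at least three distinct $t_i$, so $A_0=A_2=1$ and $A_1=0$. This proves i).

Finally, suppose that $\pi^1=\chi_{\vec\mu}$. Then $\xi_i=(L(a_i,Z)-1)/\eps^3$ for a single standard normal $Z$, and
\[
\E_\pi|n\cdot\xi|\longrightarrow\Bigl|\sum_in_i\sqrt{1+t_i^2}\Bigr|\;\E|Z| .
\]
The function $\sqrt{1+t^2}$ is strictly convex and $d\ge3$, so this limit is positive for some unit vector $n\in\mathcal N$. Now \eqref{relation} gives $\Delta(\pi)\ge\eps^6/C$ for small $\eps$. This is the second inequality in ii).
\end{proof}

\subsection{Gaussian Marginals with a Large Price Gap}

The price gaps obtained so far are small. The last example shows that, already for Gaussian marginals, \eqref{reduced} need not recover any fixed fraction of the price.

\begin{example}
Let $d=3$ and $0<\eps\le1$, and take
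\[
\mu_1=\mu_3=N(0,1),\qquad\mu_2=N(0,\eps^2),\qquad\nu_1=\nu_2=\nu_3=N(0,1+\eps^2).
\]
The cost $c(y)=y_1y_2^+-y_3y_2^-$ is supermodular. Let $G$ be standard normal, let $h$ be the increasing function for which $h(|G|)$ is standard normal, and put $\kappa=\E[\,h(|G|)\,|G|\,]>0$. We claim that
\[
\Pm(c)\le3\eps,\qquad P(c)\ge\kappa-4\eps,
\]
and that $\Corr(X_1,X_3)\to-1$ along any family of VMOTs as $\eps\to0$.

In any model, $\|Y_i-X_i\|_2=\eps$ for $i=1,3$, and $\|Y_2^\pm\|_2\le1$. So replacing $Y_1,Y_3$ by $X_1,X_3$ changes the expected payoff by at most $2\eps$. Next,
\[
X_1Y_2^+-X_3Y_2^-=\tfrac12(X_1+X_3)Y_2+\tfrac12(X_1-X_3)|Y_2| .
\]
The first term has expectation $\frac12\E[(X_1+X_3)X_2]$, which is at most $\eps$ in absolute value. Hence
\begin{equation}\label{gauss}
\Bigl|\E[c(Y)]-\tfrac12\E\bigl[(X_1-X_3)\,|Y_2|\bigr]\Bigr|\le3\eps .
\end{equation}
A monotone first marginal has $X_1=X_3$, so $\Pm(c)\le3\eps$.

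For the lower bound, take independent standard normals $G,G_1,G_2,G_3$ and set
\[
X_1=-X_3=h(|G|),\quad X_2=\eps G_2,\quad Y_2=X_2+G,\quad Y_i=X_i+\eps G_i\ \ (i=1,3).
\]
This is a model, because the sign of $G$ is independent of $(|G|,G_2)$. It satisfies $\E[X_1\,|Y_2|\,]\ge\kappa-\eps$, and \eqref{gauss} gives $P(c)\ge\kappa-4\eps$.

By \eqref{gauss} again, every VMOT satisfies $\frac12\E[(X_1-X_3)\,|Y_2|\,]\ge\kappa-7\eps$. In any weak limit as $\eps\to0$, the variables $X_1,X_3,Y_2$ are standard normal, and $\E[X_1\,|Y_2|\,]+\E[-X_3\,|Y_2|\,]\ge2\kappa$. Each term is at most $\kappa$, with equality only for the monotone coupling. So $X_1=h(|Y_2|)=-X_3$ in the limit, which proves the last claim.
\end{example}

\appendix

\section{Proof of Proposition \ref{base}}\label{appA}

For a finite measure $\theta$ on $\R$, write $\cU_\theta(k)=\int|y-k|\,d\theta(y)$. Two measures with the same mass and first moment are in convex order if and only if these potentials are ordered; see, for example, \cite{BJ}.

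Choose $J$ so large that, for each $i\in[3]$, the density of $\nu_i$ exceeds that of $\mu_i$ on $I_i\setminus q_i(J)$. For small $m_0$ we then have $q_i(J)\subset Q_i$, and $\lambda_i^\pm$ have the stated properties. We fix $i$ and drop it from the notation. Put
\[
\mu^J=\mu|_{q(J)},\qquad\nu^J=\nu-\mu|_{I\setminus q(J)} .
\]
These are nonnegative measures with mass $|J|$ and equal first moments. Moreover, $\cU_{\nu^J}-\cU_{\mu^J}=\cU_\nu-\cU_\mu$. Fix a compact interval $K\subset I$ whose interior contains $q(J)$. By irreducibility, this difference has a positive minimum on $K$.

Let $\lambda=\lambda^-+\lambda^+$ and $M=\int y\,d\lambda$. Define
\[
\tilde\nu=\nu^J-\lambda=\nu^J|_Q,\qquad\tilde q(u)=\frac{q(u)-M/|J|}{1-2p},
\]
and let $\tilde\mu$ be the image under $\tilde q$ of the measure $(1-2p)\,du$ on $J$. Both $\tilde\mu$ and $\tilde\nu$ have mass $|J|-2m_0$ and first moment $\int_Jq\,du-M$.

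As $m_0\to0$ we have $\int(1+|y|)\,d\lambda\to0$. So $\tilde q\to q$ uniformly on $J$, and $\cU_{\tilde\mu}\to\cU_{\mu^J}$ and $\cU_{\tilde\nu}\to\cU_{\nu^J}$ uniformly on $K$. For small $m_0$, it follows that $\tilde\mu$ is concentrated on $K$ and that $\cU_{\tilde\mu}\le\cU_{\tilde\nu}$ on $K$. For $k\notin K$,
\[
\cU_{\tilde\mu}(k)=\Bigl|\int(y-k)\,d\tilde\mu\Bigr|=\Bigl|\int(y-k)\,d\tilde\nu\Bigr|\le\cU_{\tilde\nu}(k).
\]
Hence $\tilde\mu\preceq_c\tilde\nu$. Strassen's theorem gives probability kernels $\kappa(u)$ on $Q$ with mean $\tilde q(u)$ and with $(1-2p)\int_J\kappa(u)\,du=\tilde\nu$. The measure $(1-2p)\kappa(u)+\lambda/|J|$ then has mean $q(u)$. Its integral over $J$ is $\tilde\nu+\lambda=\nu^J$, which is \eqref{balance}. \qed

\section{Proof of Proposition \ref{small}}\label{appB}

Since $\eta$ has mean $m$ and is not concentrated on a hyperplane,
\[
\kappa:=\min_{|v|=1}\int\bigl(v\cdot(y-m)\bigr)^+d\eta(y)>0 .
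\]
Take $n$ so large that $\cW_1(\eta_n,\eta)+3r_n\le\kappa$. Let $\mathcal B=\{|x-m|\le r_n\}$. The common mean $m_n$ of $\gamma_n$ and $\eta_n$ lies in $\mathcal B$.

Let $f:\R^d\to\R$ be convex. After subtracting an affine function, we may assume that $f\ge0$ and $f(m_n)=0$. Let $x^*$ maximize $f$ on $\mathcal B$, and let $v$ be a subgradient of $f$ at $x^*$. From $0=f(m_n)\ge f(x^*)+v\cdot(m_n-x^*)$ we get $f(x^*)\le2r_n|v|$. We also have $f(y)\ge(v\cdot(y-x^*))^+$ for all $y$. Therefore
\[
\int f\,d\eta_n\ge|v|\bigl(\kappa-\cW_1(\eta_n,\eta)-r_n\bigr)\ge2r_n|v|\ge f(x^*)\ge\int f\,d\gamma_n .
\]
Thus $\gamma_n\preceq_c\eta_n$. \qed

\begin{thebibliography}{99}

\bibitem{BJ} M. Beiglb\"ock and N. Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.}, 44:42--106, 2016.

\bibitem{BNT} M. Beiglb\"ock, M. Nutz, and N. Touzi. Complete duality for martingale optimal transport on the line. \emph{Ann. Probab.}, 45:3038--3074, 2017.

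\bibitem{BL} D. T. Breeden and R. H. Litzenberger. Prices of state-contingent claims implicit in option prices. \emph{J. Business}, 51:621--651, 1978.

\bibitem{Car} G. Carlier. On a class of multidimensional optimal transportation problems. \emph{J. Convex Anal.}, 10:517--529, 2003.

\bibitem{CLS} C. Che, T. Lim, and Y. Sun. Dual attainment in multi-period multi-asset martingale optimal transport and its computation. arXiv:2602.02996, 2026.

\bibitem{EGLO} S. Eckstein, G. Guo, T. Lim, and J. Ob{\l}\'oj. Robust pricing and hedging of options on multiple assets and its numerics. \emph{SIAM J. Financial Math.}, 12:158--188, 2021.

\bibitem{GKL} N. Ghoussoub, Y.-H. Kim, and T. Lim. Structure of optimal martingale transport plans in general dimensions. \emph{Ann. Probab.}, 47:109--164, 2019.

\bibitem{HLPS} J. Z.-G. Hiew, T. Lim, B. Pass, and M. Cruz de Souza. Dimension reduction in martingale optimal transport: geometry and robust option pricing. arXiv:2309.04947.

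\bibitem{HK} D. Hobson and M. Klimmek. Robust price bounds for the forward starting straddle. \emph{Finance Stoch.}, 19:189--214, 2015.

\bibitem{Lim} T. Lim. Geometry of vectorial martingale optimal transportations and duality. \emph{Math. Program.}, 2023. arXiv:1611.01496.

\bibitem{Lor} G. G. Lorentz. An inequality for rearrangements. \emph{Amer. Math. Monthly}, 60:176--179, 1953.

\bibitem{Str} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem{Tch} A. H. Tchen. Inequalities for distributions with given marginals. \emph{Ann. Probab.}, 8:814--827, 1980.

\bibitem{WW} B. Wang and R. Wang. Joint mixability. \emph{Math. Oper. Res.}, 41:808--826, 2016.

\end{thebibliography}
\end{document}
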